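# How Many Mixed Pallet Designs Are Needed? Worst-Case Inventory Cost as a Function of Catalogue Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A manufacturer ships $n$ products on pallets of $Q\ge2$ rows and offers $m$ standard mixed designs in addition to full pallets. Customers demand whole rows, and pay $h$ for holding and $\pi$ for backlogging a row for one period. We determine how the worst-case optimal cost depends on $m$. For all parameter values, the long-run cost per customer and period is, within absolute constant factors,

$$\kappa\Big(Q+\frac{n}{(2+m/n)^{1/(Q-1)}-1}\Big),\qquad \kappa=\frac{h\pi}{h+\pi}.$$

We then find exact leading constants when $m/n\to\infty$, $\ln(m/n)=o(Q^2)$, and the cost is large compared with that of one pallet. Let $\rho=1/((m/n)^{1/Q}-1)$. The long-run cost is asymptotic to $\kappa n\rho$ in three cases: when $\rho\to0$ with fixed costs, when $\pi/h\to0$, and when $h/\pi\to0$ and customers may choose their opening stock. We also find the exact one-period cost, which is asymptotic to $hnQ/(e\ln(m/n))$ if $\ln(m/n)=o(Q)$. The lower bounds hold even if the manufacturer knows all demands in advance. The upper bounds are attained by catalogues chosen without any demand data.

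**Keywords** Mixed pallet design, prepacks, limited flexibility, worst-case analysis, rate-distortion bounds

## 1. Introduction

A manufacturer that sells slow-moving products by the pallet has two simple options. It can ship only single-product pallets, and its customers then carry a large stock of every product. It can also build every pallet to order, which is expensive. Yaman and Şen (2008) studied the compromise adopted by a beverage producer: offer a catalogue of $m$ standard mixed pallets, chosen to minimize the customers' holding and backlogging costs. They proved that choosing the catalogue is NP-hard and strengthened an integer programming formulation. On company data with two or three products, the first mixed design saved between 34% and 49%, and the second saved between 13% and 22% of the remaining cost.

Their model takes $m$ as given. The question that motivates it, however, is how many designs are enough. Their formulation gives little guidance here, since its linear relaxation has value zero for every $m$. In this paper we answer the question in the worst case over demands, for costs that are the same for all products, customers and periods.

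Closely related problems arise in retailing under the names lot-type design and prepack optimization. That literature provides exact algorithms and heuristics for given data (Gaul, Kurz and Rambau 2008; Fischetti, Monaci and Salvagnin 2016; Kießling, Kurz and Rambau 2019), and the structure of optimal ordering policies for given packs (Gao, Thomas and Freimer 2014). We know of no earlier result that determines the optimal cost as a function of the number of designs. The analogous question for production networks has been studied extensively. There, a sparse design often performs almost as well as full flexibility (Jordan and Graves 1995; Chen, Zhang and Zhou 2015; Tsitsiklis and Xu 2017). Our results show that pallets behave differently. When products far outnumber rows, a worst-case cost within a constant factor of full customization requires a number of designs exponential in $Q$.

We use ideas from two other fields. The first is rate-distortion theory (Shannon 1959), since a sequence of pallet orders is a compressed description of the demand. Our counting inequality is a converse of this type. Its application to unit demands is a relative of the bound of Gallager (1976) on the information needed to deliver Poisson arrivals with small delay. The use of exponential laws with one-sided errors goes back to Verdú (1996); see also Coleman, Kiyavash and Subramanian (2008).

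The second is Turán's problem for hypergraphs. A catalogue in which every large backlog contains a pallet is a multiset version of a Turán system. For sets, the exponent $1/(Q-1)$ appears in the bounds of Spencer (1972) and de Caen (1983). Block constructions are classical, and random constructions are studied by Frankl and Rödl (1985), Sidorenko (1997), and Liu and Pikhurko (2025). In our problem a pallet may hold many rows of one product, and a customer may plan ahead, order early and order too much. The lower bounds must cover all such plans, and the exact constants depend on these features.

In Section 2, we define the problem and state the three theorems. Section 3 derives lower bounds, and Section 4 constructs catalogues and ordering policies. We combine the bounds in Section 5 and conclude in Section 6.

## 2. Problem Definition and Main Results

There are $n\ge1$ products, and a pallet has $Q\ge2$ rows. For $x\in\mathbb Z_+^n$, let $|x|=\sum_i x_i$. A *design* is a vector $a\in\mathbb Z_+^n$ with $|a|=Q$. A *catalogue* consists of the $n$ full pallets $Qe_i$ and at most $m$ other designs.

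An instance has a finite set $C$ of customers and $\tau$ periods. Each customer has a demand vector $d_t\in\mathbb Z_+^n$ in period $t$, and may order any number of pallets from the catalogue in each period. Let $D_t$ and $S_t$ be its cumulative demand and supply. Its cost is

$$\sum_{t=1}^{\tau}\sum_{i=1}^n\varphi(S_{it}-D_{it}),\qquad \varphi(z)=hz^++\pi z^-,$$

and it must satisfy $S_\tau\ge D_\tau$. Here $0<h<\infty$ and $0<\pi\le\infty$, where $\pi=\infty$ forbids backlogging. The manufacturer chooses the catalogue that minimizes the sum of the customers' optimal costs. We call this minimum $\mathrm{OPT}$. This is the problem of Yaman and Şen (2008) with uniform costs, demands in whole rows, and all designs admissible.

For given $n,Q,m,h,\pi$, define

$$V_\tau=\sup_{\text{instances}}\frac{\mathrm{OPT}}{|C|\,\tau},\qquad V=\limsup_{\tau\to\infty}V_\tau .$$

Customers start with no stock. We write $V^\circ$ for the analogue of $V$ in which each customer may choose any opening stock in $\mathbb Z_+^n$, which counts as part of $S_t$. Clearly $V^\circ\le V$. Let $\kappa=(1/h+1/\pi)^{-1}$, so that $\kappa\le\min\{h,\pi\}\le2\kappa$.

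**Theorem 1** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge1$, $Q\ge2$, $m\ge0$, $h$ and $\pi$,*

$$c_1\kappa(Q+n\rho_0)\le V^\circ\le V\le c_2\kappa(Q+n\rho_0),\qquad \rho_0=\frac1{(2+m/n)^{1/(Q-1)}-1}.$$

Full customization therefore costs $\Theta(\kappa Q)$, and full pallets alone cost $\Theta(\kappa nQ)$. A cost of $O(\kappa Q)$ is achieved exactly when $2+m/n\ge(1+\Omega(n/Q))^{Q-1}$.

To state the exact constants, we associate three numbers with each $p\in(0,1)$. They are $\rho=p/(1-p)$, the unique $\sigma>0$ with

$$(1+\sigma)(1+1/\sigma)^\sigma=1+\rho, \tag{1}$$

and $q=\sigma/(1+\sigma)$. Note that $\sigma<\rho$, that $q<p$, and that (1) is equivalent to $(1-q)q^\sigma=1-p$.

In the next two theorems we consider sequences of parameters such that

$$L:=\ln(m/n)\to\infty,\qquad L=o(Q^2), \tag{2}$$

and we take $p=(n/m)^{1/Q}$. Thus $\rho=1/((m/n)^{1/Q}-1)$. Condition (2) implies $Q\to\infty$.

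**Theorem 2** *Assume (2) and $n\rho/Q\to\infty$. The costs $h$ and $\pi$ may vary along the sequence unless stated otherwise.*

*(i) We have $(1/e-o(1))\,\kappa n\rho\le V^\circ\le V\le(3+o(1))\,\kappa n\rho$.*

*(ii) If $\rho\to0$ and $h,\pi$ are fixed, then $V\sim V^\circ\sim\kappa n\rho$.*

*(iii) If $\pi/h\to0$, then $V\sim V^\circ\sim\kappa n\rho$.*

*(iv) If $h/\pi\to0$, in particular if $\pi=\infty$, then $V^\circ\sim\kappa n\rho$.*

**Theorem 3** *Assume (2) and $n\sigma/Q\to\infty$. Then $V_1\sim hn\sigma$. If also $L=o(Q)$, then $V_1\sim hnQ/(eL)$.*

As an example, let $m=n^{1+\gamma}$ with fixed $\gamma>0$. If $\sqrt{\ln n}\ll Q\ll\ln n$ and the costs are fixed, then $V\sim\kappa n^{1-\gamma/Q}$. If $Q\gg\ln n$, the worst-case surplus in one period is asymptotically $n/(e\gamma\ln n)$ pallets, against about $n$ pallets with no mixed design. In this second case, without backlogging and with a free opening stock, the long-run stock is asymptotically $e$ times the one-period surplus.

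## 3. Lower Bounds

In this section $p\in(0,1)$ is arbitrary, and

$$\Delta=-(m+n)\ln(1-p^Q).$$

For any catalogue, the sum of $p^{|S|}$ over all orders that can be placed in one period, where $S$ is the vector delivered, is at most $(1-p^Q)^{-(m+n)}=e^\Delta$. This is the only property of catalogues that Propositions 1–4 use.

### 3.1 A Counting Inequality

The first proposition reduces the problem to an inequality for a single product.

**Proposition 1** *Let $s>0$ and $\zeta\ge1$, and let $w:\mathbb Z_+\to[0,1]$ satisfy $w(0)=1$. Suppose that, for all $t\ge1$, all integers $0\le S_1\le\dots\le S_t$ and all $k\ge0$,*

$$\sum_{d\in\mathbb Z_+^t:\ |d|=k}\ \prod_{u=1}^t w(d_u)\,e^{-s\varphi(S_u-D_u)}\le\zeta^t, \tag{3}$$

*where $D_u=d_1+\dots+d_u$. Then, with $\Omega=\sum_{y\ge0}w(y)p^y$,*

$$V^\circ\ge\frac{n\ln(\Omega/\zeta)-\Delta}{s}.$$

**Proof.** Choose an integer $t_0$ with $e^{-sht_0}\le p/e$, and let $\tau=t+t_0$. There is one customer. In the first $t$ periods its demands are independent across products and periods, and equal $y$ with probability $w(y)p^y/\Omega$. There is no demand afterwards.

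Fix a catalogue, an opening stock and the orders of the first $t$ periods. Let $z_i=S_{it}-D_{it}$. The last $t_0$ periods cost at least $ht_0\sum_i z_i^+$. Hence every completion of this plan satisfies

$$e^{-s\cdot\text{cost}}\le\prod_{i=1}^n\Big[(p/e)^{z_i^+}\prod_{u=1}^te^{-s\varphi(S_{iu}-D_{iu})}\Big]. \tag{4}$$

The $n$ factors are independent. A demand sequence of product $i$ has probability $\Omega^{-t}p^{S_{it}}p^{-z_i}\prod_uw(d_{iu})$. Grouping the sequences by the value of $z_i$ and applying (3), we see that the $i$th factor has expectation at most

$$(\zeta/\Omega)^tp^{S_{it}}\sum_{z\in\mathbb Z}p^{-z}(p/e)^{z^+}\le(2+\rho)(\zeta/\Omega)^tp^{S_{it}}.$$

Now $e^{-s\,\mathrm{OPT}}$ is at most the sum of the right side of (4) over all catalogues, opening stocks and orders. For each catalogue, the sum of $p^{|S_t|}$ is at most $(1-p)^{-n}e^{t\Delta}$. The number of catalogues is finite and does not depend on $t$. Therefore

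$$\mathbb E\,e^{-s\,\mathrm{OPT}}\le M\,(\zeta/\Omega)^{nt}e^{t\Delta}$$

for some $M$ independent of $t$. By Jensen's inequality, $s\,\mathbb E\,\mathrm{OPT}\ge t\,(n\ln(\Omega/\zeta)-\Delta)-\ln M$. Divide by $s\tau$ and let $t\to\infty$. $\square$

The bound thus holds in expectation for one customer with independent demands, even if the catalogue is designed after all these demands have been observed.

### 3.2 Two Demand Processes

We first take demands that arrive in batches of a single size.

**Proposition 2** *For every integer $y\ge1$ and every $\varepsilon>0$,*

$$V^\circ\ge\kappa y\Big(\frac{np^y}{1+2\varepsilon}-\frac\Delta\varepsilon\Big).$$

**Proof.** Let $s=\varepsilon/(\kappa y)$ and $w(y)=\varepsilon/(1+\varepsilon)$, and let $w$ vanish at all other positive integers. We verify (3) with $\zeta=1$. We may assume that $y$ divides $k$.

For $1\le\ell\le k$, let $T_\ell$ be the first period $u$ with $D_u\ge\ell$. Let $t_\ell$ be the first period with $S_u\ge\ell$, or $t+1$ if there is none. The $\ell$th row is in stock when $t_\ell\le u<T_\ell$, and backlogged when $T_\ell\le u<t_\ell$. Hence

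$$\sum_u\varphi(S_u-D_u)\ge\sum_{\ell=1}^k\varphi(T_\ell-t_\ell).$$

A sequence $d$ of positive weight is determined by the periods of its $k/y$ batches. We let each of these periods range freely over $\mathbb Z$, so that the resulting upper bound factors over batches. By the inequality of arithmetic and geometric means, the factor of a batch is

$$w(y)\sum_{T\in\mathbb Z}\ \prod_{\ell\in\text{batch}}e^{-s\varphi(T-t_\ell)}\le w(y)\sum_{T\in\mathbb Z}e^{-sy\varphi(T)}\le w(y)\Big(1+\frac1{syh}+\frac1{sy\pi}\Big)=1.$$

Finally, $\ln\Omega\ge w(y)p^y/(1+w(y))=\varepsilon p^y/(1+2\varepsilon)$. Apply Proposition 1. $\square$

When one cost dominates the other, geometric batch sizes give a better bound. We use the following identity. If $0<\alpha<1$, $w(0)=1$ and $w(y)=1-\alpha$ for all $y\ge1$, then

$$\sum_{y=0}^kw(y)\alpha^{k-y}=1\qquad\text{for all }k\ge0. \tag{5}$$

**Proposition 3** *Let $\mu=\min\{h,\pi\}$ and $\mu'=\max\{h,\pi\}$. For every $\varepsilon>0$,*

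$$V^\circ\ge\mu\Big(\frac{n\rho}{1+\varepsilon}-\frac{1+\rho}{\varepsilon}\Big(\frac{n\mu}{\mu'}+\Delta\Big)\Big).$$

**Proof.** Let $s\mu=\varepsilon/(1+\rho)$ and $\alpha=e^{-s\mu}$, and take $w$ as in (5). Put $\zeta=1+(1-\alpha)/(e^{s\mu'}-1)$.

Suppose that $h\le\pi$. For every integer $j$,

$$\sum_{y\ge0}w(y)e^{-s\varphi(j-y)}\le\zeta.$$

Indeed, the terms with $y\le\max\{j,0\}$ contribute at most 1, by (5) if $j\ge0$. The others contribute at most $\zeta-1$. Dropping the constraint $|d|=k$ and summing out $d_t,d_{t-1},\dots,d_1$ in turn gives (3).

If $\pi<h$, the same argument gives $\sum_{y\ge0}w(y)e^{-s\varphi(j+y)}\le\zeta$. We keep $D_t=k$ fixed, bound $w(d_1)$ and $e^{-s\varphi(S_t-k)}$ by 1, and sum out $D_1,\dots,D_{t-1}$ in turn. This again gives (3).

We have $s\mu/(1+s\mu)\le1-\alpha\le s\mu$ and $\Omega=1+(1-\alpha)\rho$. Using $\ln(1+x)\ge x/(1+x)$, we obtain $\ln\Omega\ge s\mu\rho/(1+\varepsilon)$. Also $\ln\zeta\le\mu/\mu'$. Apply Proposition 1. $\square$

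### 3.3 A Single Period

**Proposition 4** $V_1\ge h\big(n\sigma-\Delta/\ln(1+1/\sigma)\big)$.

**Proof.** Take $w$ as in (5) with $\alpha=q/p$. Then $\Omega=\sum_yw(y)p^y=(1-q)/(1-p)=q^{-\sigma}$. Let the demands $D_i$ be independent, and equal to $y$ with probability $w(y)p^y/\Omega$.

Fix a catalogue, and let $Z$ be the least surplus $|S|-|D|$ over all orders with $S\ge D$. By (5),

$$\mathbb E\,q^Z\le\Omega^{-n}\sum_{\text{orders}}p^{|S|}\prod_{i=1}^n\sum_{y=0}^{S_i}w(y)\alpha^{S_i-y}\le q^{n\sigma}e^\Delta .$$

Jensen's inequality gives $\mathbb EZ\ge n\sigma-\Delta/\ln(1/q)$. Now draw many customers independently. Since $Z\le nQ$ and there are finitely many catalogues, the average surplus converges almost surely to $\mathbb EZ$ for all catalogues simultaneously. $\square$

## 4. Catalogues and Ordering Policies

### 4.1 Greedy Ordering

A pallet $a$ *fits* $x\in\mathbb Z_+^n$ if $a\le x$. For a given catalogue, let $b$ be the largest value of $|x|$ such that no pallet fits $x$. Let $u$ be the least number such that every $x$ is covered by a sum of pallets $S\ge x$ with $|S|-|x|\le u$. Adding designs increases neither $b$ nor $u$.

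**Proposition 5** *For every catalogue, $V_1\le hu$, $V^\circ\le hb$ and $V\le h(b+u)$. If $\pi<\infty$, then also $V\le\pi b$.*

**Proof.** The first bound is the definition of $u$. For the last, in each period add the new demand to the backlog, and order pallets that fit the backlog until none does. In period $\tau$, clear what remains with full pallets. This costs at most $hnQ$, and only once.

For the other two bounds, work backwards from $x_\tau=0$. For $t=\tau,\dots,1$, remove fitting pallets from $x_t+d_t$ until none fits. Order the removed pallets in period $t$, and call the remainder $x_{t-1}$. With opening stock $x_0$, the stock at the end of period $t$ is $x_t$, and $|x_t|\le b$. Without opening stock, also order in period 1 pallets that cover $x_0$. This adds at most $u$ rows to the stock of every period. $\square$

### 4.2 Block Catalogues

**Proposition 6** *Let $k\ge1$ and $1\le r\le Q-1$ be integers, and let $G=\lceil Q/(r+1)\rceil$. There is a catalogue with at most $n\binom{k+r}{r}$ mixed designs for which*

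$$b+u=O\big(n(G-1)+nQ/k+Q\big).$$

**Proof.** Split the products into $\lceil n/k\rceil$ blocks of size at most $k$. Split the rows of a pallet into $r+1$ layers, each with $G$ or $G'=\lfloor Q/(r+1)\rfloor$ rows. For each block and each multiset of $r+1$ products from it, include one design that gives one layer to each member of the multiset. A block of size $k'$ contributes at most $\binom{k'+r}{r+1}\le k'\binom{k+r}r$ designs.

If $\sum_i\lfloor x_i/G\rfloor\ge r+1$ within some block, then a design fits $x$. As $rG\le2Q$, we get $b\le n(G-1)+2Q\lceil n/k\rceil$.

To cover a vector, first remove fitting pallets, leaving $x$ with $|x|\le b$. Then give product $i$ at least $\lceil x_i/G'\rceil$ layers, using at most one partly needed pallet per block. Since $Q/(r+1)\le2G'$, this takes at most $2(b+n(G'-1))+Q\lceil n/k\rceil$ rows. $\square$

### 4.3 Random Catalogues

Exact constants require better catalogues. We use the following theorem of Haussler and Welzl (1987), in the form given by Blumer et al. (1989).

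> **Net theorem.** There is an absolute constant $K$ with this property. Let $\mathcal F$ be a family of subsets of a finite probability space, of Vapnik–Chervonenkis dimension at most $d\ge1$, and let $0<\eta\le1$. Then some set of at most $K(d/\eta)\ln(2/\eta)$ points meets every member of $\mathcal F$ of probability at least $\eta$.

The orthants $\{a:a\le x\}$ in $\mathbb Z^d$ form a family of dimension at most $d$. The same holds for the orthants $\{a:a\ge x\}$.

In this subsection $p\in(0,1)$ is again arbitrary. A *random $p$-load* with $r$ rows is generated as follows. The first row holds a uniformly random product. Each later row repeats the preceding product with probability $p$, and otherwise holds a fresh uniformly random product.

**Proposition 7** *Let $x\in\mathbb Z_+^n$ have all entries at most $H\ge1$, and let $|x|\ge n\rho+r-1$. A random $p$-load with $r$ rows fits $x$ with probability at least $\beta p^r$, where $\beta=\min\{1,1/(H(1-p))\}$.*

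**Proof.** We use induction on $r$, the case $r=0$ being trivial. Condition on the first product $i$, and on the number $y$ of rows before the first fresh draw.

For $1\le y\le\min\{x_i,r-1\}$, the value $y$ has probability $(1-p)p^{y-1}$. By induction, the remaining rows fit $x-ye_i$ with probability at least $\beta p^{r-y}$. Each such $y$ thus contributes at least $\beta(1-p)p^{r-1}$. If $x_i\ge r$, the value $y=r$ contributes $p^{r-1}\ge x_i\beta(1-p)p^{r-1}$.

In both cases, the probability conditional on $i$ is at least $x_i\beta(1-p)p^{r-1}$. Averaging over $i$ and using $|x|\ge n\rho$ gives $\beta p^r$. $\square$

**Proposition 8** *Let $\Gamma=p^{-Q}\max\{1,Q(1-p)\}$. There is a catalogue with at most $Kn\Gamma\ln(2\Gamma)$ mixed designs and $b\le n\rho+Q$.*

**Proof.** Let $|x|\ge n\rho+Q$. If some $x_i\ge Q$, a full pallet fits $x$. Otherwise, by Proposition 7, a random $p$-load with $Q$ rows fits $x$ with probability at least $1/\Gamma$. Apply the net theorem. $\square$

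**Proposition 9** *Let $\lambda=1+Q/\sigma$ and $\eta=qp^Q/(4\lambda)$. There is a catalogue with at most $Kn\lambda^2\eta^{-1}\ln(2/\eta)$ mixed designs and $u\le n\sigma+Q$.*

**Proof.** Write a demand vector as a line of cells, one for each demanded row, ordered by product. After the cells of product $i$, insert $\lceil i\sigma\rceil-\lceil(i-1)\sigma\rceil$ blank cells. Add fewer than $Q$ blanks at the end, and cut the line into runs of $Q$ cells. There are at most $n\sigma+Q$ blanks, so it suffices to cover the demand in each run by one pallet.

Consider a run with positive demand, in which the first and last demanded products are $i$ and $i+l$. It contains at least $k=\lfloor l\sigma\rfloor$ blanks, so $l<Q/\sigma$. Of the $\binom{Q+l}l$ designs supported on $\{i,\dots,i+l\}$, at least $\binom{k+l}l$ cover its demand. By the binomial theorem,

$$\binom{Q+l}l\le p^{-Q}(1-p)^{-l}.$$

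Let $Y$ be binomial with $k+l$ trials and success probability $1-q=1/(1+\sigma)$. Since $l\sigma-1\le k\le l\sigma$, the value $l$ is a mode of $Y$ and $\mathbb EY\le l$. Markov's inequality gives $\Pr(Y\le2l)\ge1/2$, so $\Pr(Y=l)\ge1/(4l+2)$. Therefore

$$\binom{k+l}l\ge\frac{(1-q)^{-l}q^{-k}}{4l+2}\ge\frac{q\,\big((1-q)q^\sigma\big)^{-l}}{4l+2}=\frac{q\,(1-p)^{-l}}{4l+2}.$$

Hence a uniformly random design on $\{i,\dots,i+l\}$ covers the run with probability at least $\eta$. Apply the net theorem, with dimension $l+1\le\lambda$, to each of the at most $n\lambda$ pairs $(i,l)$. $\square$

### 4.4 Balancing Early and Late Rows

Greedy ordering delivers all rows early or all rows late. To obtain the factor $\kappa$, each pallet must combine early and late rows in the right proportions. Throughout this subsection, $p=(n/m)^{1/Q}$ and we assume that

$$p\to0,\qquad Q\to\infty,\qquad np/Q\to\infty. \tag{6}$$

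For a fixed integer $J\ge1$, define the quotas $k_j=\lceil jQ/J\rceil-\lceil(j-1)Q/J\rceil$ for $j=1,\dots,J$. Each equals $\lfloor Q/J\rfloor$ or $\lceil Q/J\rceil$, and their sum is $Q$.

The next proposition says that a pallet can draw these quotas from any $J$ pools of demand. It requires only that the geometric mean of the pool sizes exceed $np/J$ by a fixed factor, and that no product occur too often.

**Proposition 10** *Assume (6). Fix integers $J,H\ge1$ and positive numbers $\lambda_1,\dots,\lambda_J$ with $\prod_j\lambda_j>1$. Eventually there is a catalogue with at most $m$ mixed designs and the following property. Suppose that $x^1,\dots,x^J\in\mathbb Z_+^n$ satisfy $|x^j|\ge\lambda_jnp/J$, and that no entry of $x=\sum_jx^j$ exceeds $HQ$. Then some pallet is a sum of vectors $a^1,\dots,a^J\in\mathbb Z_+^n$ with $a^j\le x^j$ and $|a^j|=k_j$.*

**Proof.** Choose $\gamma\in(0,1]$ and $\delta>0$ such that $\lambda_j>2\gamma$ for all $j$ and $\prod_j(\lambda_j-2\gamma)=e^{2J\delta}$. We use two distributions on designs.

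* Under the first, the $Q$ rows hold independent uniformly random products.
* For the second, put $r_0=\lfloor Q/(2J)\rfloor$ and $\tilde p=\gamma p/(6J)$. Choose $(r_1,\dots,r_J)\in\mathbb Z_+^J$ uniformly subject to $r_1+\dots+r_J=Q-2r_0$. Draw independent random $\tilde p$-loads $g^0,\dots,g^J$ with $r_0,\dots,r_J$ rows. The design is $2g^0+g^1+\dots+g^J$.

Fix $x^1,\dots,x^J$, and call a design *good* if it has the required decomposition.

*Case 1: $\sum_{i:x_i\ge2}x_i\le\gamma np/J$.* The sets $N_j=\{i:x_i=x_i^j=1\}$ are disjoint, and eventually $|N_j|-Q\ge(\lambda_j-2\gamma)np/J$. A design consisting of $k_j$ distinct products from each $N_j$ is good. Under the first distribution, this event has probability at least

$$\frac{Q!}{k_1!\cdots k_J!}\prod_{j=1}^J\Big(\frac{(\lambda_j-2\gamma)p}{J}\Big)^{k_j}\ge p^Qe^{2\delta Q-O(\ln Q)}.$$

Here we used that the balanced multinomial coefficient is at least $J^Q/(Q+1)^J$.

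*Case 2: $\sum_{i:x_i\ge2}x_i>\gamma np/J$.* The vector $\lfloor x/2\rfloor$ has sum at least $\gamma np/(3J)=2n\tilde p$. By (6) and Proposition 7, eventually $2g^0\le x$ with probability at least $\tilde p^{\,r_0}/(HQ)$.

Given such a $g^0$, write $2g^0=\sum_jf^j$ with integer vectors $0\le f^j\le x^j$. Then $|f^j|\le2r_0\le k_j$. With probability at least $(Q+1)^{-J}$, we have $r_j=k_j-|f^j|$ for all $j$. Moreover $|x^j-f^j|\ge12n\tilde p-Q$. So Proposition 7 applies again, and $g^j\le x^j-f^j$ with conditional probability at least $\tilde p^{\,r_j}/(HQ)$, independently for $j=1,\dots,J$.

If all these events occur, the design is good, with $a^j=f^j+g^j$. Under the second distribution, it is therefore good with probability at least

$$\tilde p^{\,Q-r_0}Q^{-O(1)}\ge p^Q\,p^{-r_0}\Big(\frac{\gamma}{6J}\Big)^QQ^{-O(1)}.$$

Since $p\to0$ and $r_0\sim Q/(2J)$, this eventually exceeds $p^Qe^{2\delta Q}$.

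Now draw $m=np^{-Q}$ designs independently from the equal mixture of the two distributions. In either case, the probability that none is good is eventually at most $\exp(-ne^{\delta Q})$. There are at most $(HQ+1)^{nJ}$ choices of $x^1,\dots,x^J$. A union bound completes the proof. $\square$

**Proposition 11** *Assume (6), and let $h$ and $\pi$ be fixed and finite. Then $V\le(1+o(1))\kappa np$.*

**Proof.** Fix $\varepsilon>0$.

*Parameters.* Let $\psi(\xi)=\min\{\pi,h(1-\xi)/\xi\}$ for $0<\xi<1$, and let $\psi(0)=\pi$. With $\xi_0=h/(h+\pi)$, direct integration gives

$$\int_0^1\ln\psi(\xi)\,d\xi=\xi_0\ln(\pi\xi_0)+(1-\xi_0)\ln\big(h(1-\xi_0)\big)=\ln\kappa .$$

Put $\psi_j=\psi((j-1)/J)$ and $\lambda_j=(1+\varepsilon)\kappa/\psi_j$. As $\ln\psi$ is monotone and integrable, $J^{-1}\sum_j\ln\psi_j\to\ln\kappa$ as $J\to\infty$. We can thus fix $J$ with $\prod_j\lambda_j>1$.

Let $n_j=\lceil\lambda_jnp/J\rceil$ and $R_j=n_1+\dots+n_j$, with $R_0=0$. Let $j_0$ be the last index with $\psi_j=\pi$. For $j>j_0$ we have $\psi_j=h\omega_j$, where $\omega_j=(J-j+1)/(j-1)$. Define

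$$E=Q+\sum_{j>j_0}\omega_jn_j,\qquad B=\lceil\varepsilon np\rceil .$$

Then

$$\pi R_{j_0}+hE=hQ+\sum_j\psi_jn_j=(1+\varepsilon+o(1))\kappa np. \tag{7}$$

By (6), there is a constant $H$ with $H\ge(R_J+E)/B+3$ eventually. We use the catalogue of Proposition 10 for these $J$, $H$ and $\lambda_j$.

*Removing frequent products.* List a customer's demanded rows in order of due period. Scan the list, putting each row into a buffer. Whenever the buffer holds $Q$ rows of one product, remove them and serve them by a full pallet, ordered in the period in which the last of them is due. Whenever the buffer still holds $B$ rows after this check, remove them all and call them a *group*. Rows left in the buffer after the scan wait until period $\tau$.

Rows that belong to no group are never delivered early, and fewer than $B$ of them are backlogged at the end of any period. Call the rows in groups *regular*. After the last group, append infinitely many dummy groups of regular rows that never become due. Each consists of $B$ distinct products, which is possible as $B\le n$ eventually. Every group has fewer than $Q$ rows of each product.

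*The policy.* The *queue* consists of the regular rows not yet delivered, in their original order. *Pool $j$* consists of the rows whose current rank in the queue lies in $(R_{j-1},R_j]$. Let the regular rows become due one at a time, each within its due period. After each one, do the following.

1. If the queue holds $Q$ due rows of one product, deliver them on a full pallet.
2. If the queue still holds more than $R_{j_0}$ due rows, order one pallet that takes $k_j$ rows from pool $j$, for every $j$.

In Step 2, pool 1 consists of due rows and $k_1\ge1$. So, provided the pallet exists, the number of backlogged regular rows returns to at most $R_{j_0}$.

*Early rows.* We claim that, for every $\ell$, as long as at most $\ell$ regular rows have become due, at most $E$ regular rows beyond the first $\ell$ have been delivered.

Let $v$ be the number of the first $\ell$ regular rows that are still in the queue. They occupy ranks $1,\dots,v$, and $v$ never increases. Step 1 delivers no row beyond the first $\ell$. When Step 2 is executed, $v>R_{j_0}$. If $v\ge R_J$, the pallet takes no row beyond the first $\ell$. Otherwise $R_{j-1}<v\le R_j$ for some $j>j_0$. The pallet then takes $v'\ge(j-1)Q/J$ of the first $\ell$ rows, and at most $Q-v'\le\omega_jv'$ others.

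Give each rank in $(R_{j-1},R_j]$ the weight $\omega_j$, for $j>j_0$. These weights are nonincreasing in the rank. Charge the pallet to the ranks $v-v'+1,\dots,v$. Different pallets are charged to disjoint ranges. All ranges except possibly the last lie above $R_{j_0}$, because $v>R_{j_0}$ at the next execution of Step 2. Each such range has weight at least $\omega_jv'$. The last pallet contributes at most $Q$ rows. The total is at most $E$, which proves the claim.

*Existence of the pallet.* Suppose that Step 2 is reached when $\ell$ regular rows have become due, and that all earlier steps succeeded. By Step 1, the pools hold fewer than $Q$ due rows of each product. By the claim, their other rows lie among the $R_J+E$ regular rows that follow the first $\ell$. These meet at most $(R_J+E)/B+2$ groups. Hence no product occurs more than $HQ$ times in the pools, and Proposition 10 supplies the pallet.

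*Cost.* Every period before $\tau$ costs at most $\pi(R_{j_0}+B)+hE$. In period $\tau$ we clear the backlog with full pallets, at an additional cost of at most $hnQ$. By (7), $V\le\big((1+\varepsilon)\kappa+\varepsilon\pi+o(1)\big)np$. Since $\varepsilon$ was arbitrary, the result follows. $\square$

## 5. Proofs of the Theorems

### 5.1 All Parameter Values

**Proof of Theorem 1.** Let $\Lambda=\ln(2+m/n)$ and $\theta=\Lambda/(Q-1)$, so that $\rho_0=1/(e^\theta-1)$.

For the upper bound, Proposition 5 gives $V\le2\kappa(b+u)$. It suffices to find a catalogue with $b+u=O(Q+n\rho_0)$. Note that $1/\theta=O(\rho_0)$ when $\theta\le4$.

* If $\Lambda\le4$, full pallets give $b+u\le2n(Q-1)\le8n/\theta$.
* If $\Lambda>4$ and $\theta\le4$, use Proposition 6 with $k=r=\lfloor\Lambda/4\rfloor$. Then $\binom{2r}r\le4^r\le e^\Lambda-2=m/n$, and $b+u=O(Q+n/\theta)$.
* If $\theta>4$, use Proposition 6 with $r=Q-1$ and $k=\lfloor re^{\theta-3}\rfloor\ge r$. Then $\binom{k+r}r\le(2ek/r)^r\le e^\Lambda/3\le m/n$. As $G=1$, we get $b+u=O(Q+ne^{-\theta})$.

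For the lower bound, first consider a customer who demands one row in every period. Its total net stock runs through all residues modulo $Q$ in any $Q$ consecutive periods. The average distance of these residues from $Q\mathbb Z$ is at least $Q/6$, so $V^\circ\ge\kappa Q/6$.

Next, for an integer $1\le y<Q$, define $p$ by $p^{Q-y}=n/(12(m+n))$. This number is at least $e^{-\Lambda}/12$. Since $p^Q\le1/12$, we have $\Delta\le2(m+n)p^Q=np^y/6$. Proposition 2 with $\varepsilon=1$ gives

$$V^\circ\ge\kappa nyp^y/6 .$$

If $\theta\ge1/4$, take $y=1$. Then $p\ge e^{-\theta}/12\ge\rho_0/60$. If $\theta<1/4$, take $y=\lfloor1/(4\theta)\rfloor$. Then $\rho_0/8\le y\le Q/2$ and $p^y\ge e^{-2\Lambda y/Q}/12\ge1/20$. In both cases $V^\circ\ge\kappa n\rho_0/960$. Averaging the two lower bounds completes the proof. $\square$

### 5.2 Exact Constants

Assume (2), and let $p=e^{-L/Q}$. We apply the lower bounds at $p_+$ and the constructions of Section 4.3 at $p_-$, where

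$$p_\pm=\exp\big(-(L\pm\sqrt L)/Q\big).$$

Let $\rho_\pm$ and $\sigma_\pm$ be the associated values of $\rho$ and $\sigma$. We need three facts.

First, $\rho_\pm\sim\rho$ and $\sigma_\pm\sim\sigma$. As a function of $\theta=-\ln p$, the quantity $\ln\rho$ has derivative $-(1+\rho)$, and $1+\rho\le1+1/\theta$. Thus $|\ln(\rho_\pm/\rho)|=O(\sqrt L/Q+1/\sqrt L)\to0$. Differentiating (1) gives

$$\frac{d\ln\rho}{d\ln\sigma}=\frac{(1+\rho)\,\sigma\ln(1+1/\sigma)}{\rho}.$$

This is positive and continuous, and tends to 1 both as $\sigma\to0$ and as $\sigma\to\infty$. It is therefore bounded away from zero, and $\sigma_\pm\sim\sigma$ follows.

Second, at each of $p$, $p_+$ and $p_-$,

$$1/p,\quad 1/\sigma,\quad Q/\sigma\ \le\ e^{o(\sqrt L)}. \tag{8}$$

For $1/p$ this holds because $L/Q=o(\sqrt L)$. From (1) and $\ln(1+x)\le\sqrt x$, we get $p\le\ln(1+\rho)\le2\sqrt\sigma$. Hence $1+\rho\le e(1+\sigma)\le5e\sigma/p^2$. Also $Q\le2L(1+\rho)$, because $1-p\le2L/Q$. These inequalities give (8).

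Third, at $p_+$ we eventually have

$$\Delta\le4ne^{-\sqrt L}. \tag{9}$$

By (8) and $Q(1-p_-)\le L$, the catalogues of Propositions 8 and 9 at $p_-$ each have at most $ne^{L-\sqrt L+o(\sqrt L)}$ mixed designs. This is eventually at most $m/2$. Their union is thus a feasible catalogue with

$$b\le(1+o(1))n\rho+Q,\qquad u\le(1+o(1))n\sigma+Q. \tag{10}$$

**Proof of Theorem 2.** We begin with the upper bounds. Proposition 5 and (10) give

$$V^\circ\le(1+o(1))hn\rho,\qquad V\le(1+o(1))\,n\min\{\pi\rho,\ h(\rho+\sigma)\}.$$

This proves the upper bounds in (iii) and (iv), where $\kappa\sim\min\{h,\pi\}$. It also proves the upper bound in (i), since $\sigma<\rho$ and $\min\{\pi,2h\}\le3\kappa$.

In (ii) we have $\rho\sim p$, and (6) holds. If $\pi<\infty$, the upper bound is Proposition 11. If $\pi=\infty$, it follows from the bound above, because (1) gives $\sigma\ln(1+1/\sigma)\le\rho$ and hence $\sigma=o(\rho)$.

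For the lower bounds, apply Proposition 2 at $p_+$ with $y=\lceil\rho_+\rceil$. We have $p_+^{y-1}\ge(1+1/\rho_+)^{-\rho_+}\ge1/e$. So $\Delta=o(np_+^y)$ by (8) and (9). Letting $\varepsilon$ tend to zero slowly, we obtain

$$V^\circ\ge(1-o(1))\,\kappa n\,yp_+^y. \tag{11}$$

By the choice of $y$, we have $(y-1)/y<p_+\le y/(y+1)$. The function $yx^{y-1}(1-x)$ decreases on this interval, so

$$\frac{yp_+^y}{\rho_+}=yp_+^{y-1}(1-p_+)\ge\Big(\frac y{y+1}\Big)^y\ge\frac1e .$$

This proves (i). If $\rho\to0$, then eventually $y=1$, and (11) gives $V^\circ\ge(1-o(1))\kappa n\rho$ for arbitrary costs. This proves (ii).

For (iii) and (iv), we may pass to a subsequence on which $\rho$ either tends to zero or stays bounded away from zero. The first case has just been treated. In the second, $1+\rho_+=O(\rho_+)$, $\mu/\mu'\to0$ and $\Delta=o(n)$. Proposition 3 at $p_+$, with $\varepsilon$ tending to zero slowly, then gives $V^\circ\ge(1-o(1))\mu n\rho$. $\square$

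**Proof of Theorem 3.** The upper bound follows from Proposition 5 and (10). For the lower bound, apply Proposition 4 at $p_+$. Since $\sigma_+\ln(1+1/\sigma_+)\ge(\ln2)\min\{1,\sigma_+\}$, bounds (8) and (9) show that $\Delta/\ln(1+1/\sigma_+)=o(n\sigma_+)$. Hence $V_1\sim hn\sigma$. If $L=o(Q)$, then $\rho\sim Q/L\to\infty$, and (1) gives $\sigma\sim\rho/e$. $\square$

## 6. Conclusion

For uniform costs and demands in whole rows, we have determined the worst-case long-run cost of a catalogue of $m$ mixed pallets up to absolute constant factors, for all parameter values. Under the growth conditions of Theorems 2 and 3, we have found the exact leading constant for one period and in three long-run regimes. In these regimes, catalogues drawn without demand data match, in the worst case, a manufacturer that knows every future order. Large savings from a few designs, such as those reported by Yaman and Şen (2008) for two or three products, therefore cannot be guaranteed for a wide product range unless the demands have additional structure.

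Three questions remain open. We have not found the exact long-run constant when $\rho$ stays bounded away from zero and $h$ and $\pi$ are comparable; Theorem 2(i) places it between $1/e$ and 3. We do not know whether Theorem 2(iv) holds with zero opening stock when $\rho$ does not tend to zero. Finally, our exact constants require $Q\to\infty$. For fixed $Q$, minimizing $b$ is a multiset form of Turán's hypergraph problem, so exact constants in that case are likely to be difficult.
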